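\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\arb}{\mathrm{arb}}

\title{Always-On Experiments Can Imitate Arbitrary Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Always-On experiment bets on many treatments against one control and passes the resulting wealths to a multiple testing procedure built for arbitrary dependence. Since a common control creates positive dependence, this looks wasteful. We determine how much any procedure based on the final wealths can gain by exploiting the design. With $K$ treatments, at most $m$ of them active at once, the worst-case expected loss is the least majorant of the loss that is concave along nonnegative $m$-sparse directions. When $m=K$, the wealths can imitate \emph{any} vector of e-values with probability $1-1/e$. For a positive effect threshold, adapting the propensity scores is enough to do this. Consequently, the largest possible gain is \v{S}id\'ak's correction for the familywise error rate and a factor $e/(e-1)$ for the false discovery rate. For procedures that use the level only to rescale the wealths, there is no gain at all. Limiting concurrency does help: the gain is at best a factor of order $K/m$ for the false discovery rate and a power $K/m$ for tests of the global null, and both are attained.
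\end{abstract}

\section{Introduction}

Experimentation platforms compare a changing set of treatments with a single control, and they revise the design as data come in. Sandoval, Arbour, Feller and Jordan~\cite{always} formalize this practice as \emph{Always-On experimentation}. Each treatment receives a test supermartingale, its wealth, obtained by betting on a Horvitz--Thompson estimate of its effect. A variant of e-LOND~\cite{elond} then controls the false discovery rate (FDR) for all predictable schedules, propensity scores and portfolios.

That guarantee treats each wealth separately, and so it would survive any dependence among them. Yet the wealths are far from arbitrary. They interact through the control, and a control observation moves them all in the same direction. In fixed-sample Gaussian experiments, this kind of structure saves a logarithmic factor in the number of treatments~\cite{by}. We ask what it saves here. \emph{If a procedure only has to be valid for the wealths of Always-On experiments, how much more liberal can it be than a procedure valid for all e-values?}

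We answer this for all procedures that are functions of the final wealths, subject to a mild regularity condition. Suppose first that all $K$ treatments may run together. Some positive dependence survives every schedule, in that \v{S}id\'ak's inequality always holds. Almost nothing else survives:
\begin{itemize}
\item A procedure with familywise error rate (FWER) at most $\alpha$ in Always-On experiments has FWER at most $-\log(1-\alpha)$ under arbitrary dependence. At $\alpha=0.05$ this is $0.0513$.
\item A procedure with FDR at most $\alpha$ in Always-On experiments has FDR at most $\alpha e/(e-1)$ under arbitrary dependence.
\item For a procedure that depends on the wealths $W$ and the level $\alpha$ only through $\alpha W$, FDR control at all levels in Always-On experiments is \emph{equivalent} to FDR control at all levels under arbitrary dependence.
\end{itemize}
These bounds are sharp. If at most $m$ treatments are active at once, the possible gain is governed by $K/m$, and we find its order for the FDR and for global tests.

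The worst cases need no unusual betting rule. When the effect threshold is positive, a treatment's exposure to the control depends on its propensity score, so propensity scores can play the role of portfolios. The restarted Universal Portfolio of~\cite{always} then suffices, and the three conclusions above hold even if no treatment ever returns after being removed.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:dependence} characterizes the dependence that an experiment can create, and Section~\ref{sec:gain} draws the consequences for multiple testing. Proofs are in the appendices.

\section{Related Work}\label{sec:related}

\paragraph{Shared controls and platform trials.}
Gains from a common control go back to Dunnett~\cite{dunnett}, and product-form corrections to \v{S}id\'ak~\cite{sidak}. Benjamini and Yekutieli~\cite{by} show that one-sided Gaussian comparisons with a control need no dependence correction for the FDR, a fact used for platform trials in~\cite{rw}. These results concern designs fixed in advance. Zrnic, Ramdas and Jordan~\cite{zrnic} handle overlapping tests by allowing arbitrary dependence within conflict sets. We study which kinds of dependence an adaptive design can actually produce.

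\paragraph{Merging e-values and e-processes.}
Under arbitrary dependence, weighted averaging is the only admissible way to merge e-values~\cite{vw,wang}. The e-closure principle~\cite{closure} turns merging rules into FDR procedures that improve on e-BH~\cite{ebh}. Sequential e-values, which correspond to running treatments one after another, can also be multiplied~\cite{vwseq}.

The closest result to ours is due to de Heide~\cite[Theorem 4.2]{deheide}: a function merges all e-processes in a common filtration if and only if it merges arbitrary e-values. That class of processes contains every vector of e-values as a single jump. We obtain an equivalence, up to sharp constants, for one concrete family of processes that provably cannot produce every such vector.

Tavyrikov, Goeman and de Heide~\cite{tgh} show that a common filtration reduces the correction for Simes' test on running maxima to order $\log\log K$. They also show that no correction is needed if the processes move one at a time, or if there are two processes with positively dependent moves. Their concern is running maxima, whereas ours is general functions of stopped wealths.

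\paragraph{Directional concavity.}
Expressing a worst-case expectation as a least majorant is the method of Dubins and Savage~\cite{ds} and Burkholder~\cite{burkholder}. Functions that are concave along nonnegative directions are familiar in submodular optimization, where they are called up-concave~\cite{wilder}. Our constant $1-1/e$ is the correlation gap of that literature~\cite{ccpv,adsy}, and the proof of Lemma~\ref{lem:lottery} is its continuous greedy argument. Theorem~\ref{thm:scalefree} is in the spirit of Kirchheim and Kristensen~\cite{kk}, who deduce convexity from homogeneity and directional convexity. Lemma~\ref{lem:basic} uses McNaughton's scheduling bound~\cite{mcnaughton}. What we add is the identification of these functions with the valid tests of an Always-On experiment, and the resulting sharp comparisons.

\section{Always-On experimentation}\label{sec:setting}

There are $K$ treatments $a\in[K]$ and a control $0$. Units have i.i.d.\ vectors of potential outcomes $Y_i(a)\in[0,1]$, and each unit is observed once. Fix a threshold $\delta\in[0,1)$. Treatment $a$ is \emph{null} if its effect $\psi(a):=\E[Y(a)-Y(0)]$ is at most $\delta$.

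Let $\cF_i$ be the information available after unit $i$, where $\cF_0$ may contain independent randomization. Before unit $i$, the experimenter makes $\cF_{i-1}$-measurable choices of an active set $\cA_i\subseteq[K]$, propensity scores $\pi_i$ on $\cA_i\cup\{0\}$, and portfolios $\lambda_i(a)\in[0,1)$. The unit is assigned to $A_i\sim\pi_i$ and reveals $Y_i=Y_i(A_i)$. Each experiment has a finite deterministic horizon and a positive deterministic lower bound on its propensity scores. It can stop early by emptying the active set. It has \emph{concurrency} $m$ if $|\cA_i|\le m$ always, where $1\le m\le K$.

This is the data collection protocol of~\cite{always} with one unit per sub-experiment. Longer sub-experiments are the special case in which $\cA_i$ and $\pi_i$ stay fixed for a while. A removed treatment may return, but the only lower bounds that use this are Theorems~\ref{thm:envelope}(ii) and~\ref{thm:global} with $m<K$.

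\subsection{Testing by betting}

For an active treatment put $q_i(a):=\pi_i(0)/(\pi_i(0)+\pi_i(a))$. These numbers can be chosen freely in $(0,1)$, and they determine $\pi_i$. When $A_i\in\{0,a\}$, the test of~\cite{always} multiplies the wealth of $a$ by $1-\lambda+\lambda(1+q\widehat\psi)/(1+q\delta)$, where $\lambda=\lambda_i(a)$ and $q=q_i(a)$. The estimate $\widehat\psi$ equals $Y_i/(1-q)$ if $A_i=a$ and $-Y_i/q$ if $A_i=0$. Thus $W_0(a)=1$ and $W_i(a)=W_{i-1}(a)(1+X_i(a))$, with returns
\begin{equation}\label{eq:return}
X_i(a)=\frac{\lambda}{1+q\delta}\times
\begin{cases}
-(Y_i+q\delta), & A_i=0,\\
q\,\bigl(Y_i/(1-q)-\delta\bigr), & A_i=a,\\
0, & \text{otherwise.}
\end{cases}
\end{equation}
Inactive treatments have return zero. We write $W\in(0,\infty)^K$ for the vector of final wealths.

Drop the index $i$, write $q_a=q(a)$ and $b_a=\lambda(a)/(1+q_a\delta)$, and use $\pi(a)=\pi(0)(1-q_a)/q_a$. Conditionally on the past, active treatments satisfy
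\begin{align}
\E X(a)&=\pi(0)\,b_a\,(\psi(a)-\delta),\label{eq:mean}\\
\E X(a)X(a')&=\pi(0)\,b_ab_{a'}\Bigl\{\E\bigl[(Y(0)+q_a\delta)(Y(0)+q_{a'}\delta)\bigr]
+1_{\{a=a'\}}\frac{q_a}{1-q_a}\E\bigl[(Y(a)-(1-q_a)\delta)^2\bigr]\Bigr\}.\label{eq:cov}
\end{align}
By \eqref{eq:mean}, the final wealth of a null treatment is an \emph{e-value}, that is, a nonnegative variable with mean at most one.

Our lower bounds hold within each of the following restricted scenarios. In all three, non-null treatments, if there are any, have outcome $1$.
\begin{enumerate}[(A)]
\item \emph{Fixed betting rule.} Here $\delta>0$ and every portfolio is $1/2$. This is the bet of the restarted Universal Portfolio of~\cite{always} in a sub-experiment with one unit. The control has outcome $0$, and null treatments have outcome $\delta$.
\item \emph{Fixed outcome distribution.} The control and the null treatments have any given distributions with $0<\E Y(0)<1-\delta$ and $\psi(a)=\delta$.
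\item \emph{Fixed allocation.} Here $\delta=0$ and the propensity scores are uniform. For some $n\ge2$, the control is Bernoulli$(1/n)$ and null treatments have outcome $1/n$.
\end{enumerate}

\subsection{Multiple testing}

A \emph{procedure} is a Borel map $\Phi:[0,\infty)^K\to2^{[K]}$ such that each region $\{\Phi=R\}$ lies in the closure of its interior. The last condition prevents decisions that are made only on thin sets. It holds whenever $\Phi$ is determined by finitely many comparisons $f(w)\ge c$ with $f$ continuous and nondecreasing, since then $\Phi$ is constant on a small box with lower corner $w$. Thus e-LOND~\cite{elond}, e-BH~\cite{ebh} and closed e-BH~\cite{closure} are procedures. The variant of e-LOND in~\cite{always} also uses entry times, and it is a procedure in our sense when the treatments enter together.

For a null set $N\subseteq[K]$, let $\FDP_N(R):=|R\cap N|/(|R|\vee1)$. Define
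\[
\FDR_m(\Phi):=\sup\E\,\FDP_N(\Phi(W)),\qquad
\FDR_\arb(\Phi):=\sup\E\,\FDP_N(\Phi(E)).
\]
The first supremum is over outcome distributions, with their null sets $N$, and experiments of concurrency $m$. The second is over all $N$ and all nonnegative random vectors $E$ whose coordinates in $N$ are e-values. Define $\FWER_m$ and $\FWER_\arb$ in the same way, using the loss $1_{\{R\cap N\ne\varnothing\}}$.

A \emph{global test} is a Borel rejection region $G\subseteq[0,\infty)^K$ that lies in the closure of its interior. Its worst-case rejection probabilities for $N=[K]$ are $\size_m(G)$ and $\size_\arb(G)$. Each quantity with subscript $m$ is at most its counterpart under arbitrary dependence. Our question is how much smaller it can be.

\section{The Dependence That a Shared Control Can Create}\label{sec:dependence}

By \eqref{eq:return}, a control unit weakly lowers every active wealth, and any other unit changes at most one wealth. Every increment of the wealth vector is therefore, up to sign, a nonnegative vector with at most $m$ nonzero coordinates. We call such a vector an \emph{$m$-direction}. Inequalities, products and exponentials of vectors are coordinatewise, and $\one$ is the all-ones vector.

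\begin{definition}
A function $B:(0,\infty)^K\to[0,\infty)$ is \emph{$m$-up-concave} if $t\mapsto B(w+tv)$ is concave on its domain for every $w$ and every $m$-direction $v$. The \emph{envelope} $\ell^{(m)}$ of a loss $\ell:(0,\infty)^K\to[0,1]$ is the infimum of its $m$-up-concave majorants. The envelope is itself $m$-up-concave.
\end{definition}

Our first result says that this constraint on the directions is the only one that matters.

\begin{theorem}\label{thm:envelope}
Consider experiments of concurrency $m$.
\begin{enumerate}[(i)]
\item If $B$ is $m$-up-concave and depends only on null coordinates, then $B(W_i)$ is a supermartingale.
\item For every lower semicontinuous $\ell:(0,\infty)^K\to[0,1]$, the supremum of $\E\,\ell(W)$ under the global null equals $\ell^{(m)}(\one)$.
\end{enumerate}
The supremum in (ii) is the same within each of the scenarios (A)--(C) available for the given $\delta$. If $m=K$, one may also require that all treatments enter together and leave together.
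\end{theorem}

The proof is in Appendix~\ref{pf:envelope}. To see why scenario (A) is rich enough, take all $q_a$ small. A control unit then costs treatment $a$ a fraction of about $q_a\delta/2$ of its wealth. The treatment recovers this on average through many much smaller gains, which add negligible noise of their own. Thus the wealths are driven by one common noise, and the propensity scores set the exposure of each wealth to it.

Part (i) shows that a classical consequence of positive dependence survives all adaptation.

\begin{corollary}\label{cor:sidak}
In every experiment with null set $N$, and for all fixed $\alpha_a\in(0,1]$,
\[
\PP\Bigl(\max_iW_i(a)\ge1/\alpha_a\text{ for some }a\in N\Bigr)\le1-\prod_{a\in N}(1-\alpha_a).
\]
\end{corollary}

So the wealths cannot have every joint law. For instance, they cannot place $K$ on one uniformly chosen treatment and $0$ on the others. Part (ii) shows that they can nevertheless imitate any law most of the time.

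\begin{theorem}\label{thm:universal}
Let $\nu$ be the law of any vector of $K$ e-values, and let $\nu_0$ be the point mass at the origin. In scenario (A), and likewise in scenario (B), there are experiments with all $K$ treatments null whose final wealths converge in law to
\[
(1-1/e)\,\nu+(1/e)\,\nu_0 .
\]
No weight on $\nu$ larger than $1-1/e$ is possible for all $K$ and $\nu$, whatever the experiments and whatever law replaces $\nu_0$.
\end{theorem}

Both statements are proved in Appendix~\ref{pf:universal}.

\section{What a Procedure Can Gain}\label{sec:gain}

Write $s_k(x):=1-(1-x/k)^k$ for $x\in[0,1]$. This function is increasing and concave in $x$, and it decreases to $1-e^{-x}$ as $k$ grows.

\begin{theorem}\label{thm:gap}
Every procedure $\Phi$ satisfies
\[
\FWER_m(\Phi)\ge s_m\Bigl(\frac mK\,\FWER_\arb(\Phi)\Bigr),\qquad
\FDR_m(\Phi)\ge s_m(1)\,\frac mK\,\FDR_\arb(\Phi).
\]
For $m=K$, the first bound is attained at every value of $\FWER_\arb$, and the second is attained at $\FDR_\arb=1$. As $K$ varies, the ratio $\FDR_\arb/\FDR_K$ comes arbitrarily close to $e/(e-1)$ at arbitrarily small levels.
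\end{theorem}

The procedures named in Section~\ref{sec:setting} come in families of the form $\Phi_\alpha(w)=\Phi(\alpha w)$. For such families the factor $s_m(1)$ disappears.

\begin{theorem}\label{thm:scalefree}
Let $\Phi_\alpha(w)=\Phi(\alpha w)$ for a procedure $\Phi$, and suppose that $\FDR_m(\Phi_\alpha)\le\alpha$ for all sufficiently small $\alpha$. Then for every $N\subseteq[K]$ there are weights $\gamma^N_a\ge0$ with $\sum_{a\in N}\gamma_a^N\le1\vee(|N|/m)$ such that
\begin{equation}\label{eq:closure}
\FDP_N(\Phi_\alpha(w))\le\alpha\sum_{a\in N}\gamma^N_aw_a\qquad\text{for all $w$ and all $\alpha>0$.}
\end{equation}
In particular, $\FDR_\arb(\Phi_\alpha)\le(K/m)\alpha$ for all $\alpha$. The factor $K/m$ cannot be improved.
\end{theorem}

For $m=K$, inequality \eqref{eq:closure} says that the discoveries of $\Phi_\alpha$ are already certified by the e-closure of weighted averages~\cite{closure}, a method valid for all e-values. The proofs of Theorems~\ref{thm:gap} and~\ref{thm:scalefree} are in Appendices~\ref{pf:gap} and~\ref{pf:scalefree}. They work within any one of the scenarios (A)--(C), with each treatment entering and leaving once.

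For the FDR, the gain from limited concurrency is only linear in $K/m$, because the procedure must remain valid when just $m$ treatments are null. A global test has no such obligation, and it can gain much more.

\begin{theorem}\label{thm:global}
If a global test $G$ has $\size_\arb(G)=r\le1/e$, then
\[
\size_m(G)\ge\tfrac17\,r^{K/m}.
\]
For fixed $K$ and $m$, the constant $1/7$ improves to $1-o(1)$ as $r\to0$, uniformly in $G$. The test $G=[1/r,\infty)^K$ has $\size_\arb(G)=r$ and $\size_m(G)\le r^{K/m}$.
\end{theorem}

The proof is in Appendix~\ref{pf:global}. In this sense, $K$ treatments run $m$ at a time are worth at most $K/m$ independent experiments, and a suitable test extracts that much even if every pair of treatments overlaps.

Scenario (B) fixes the outcome distribution and scenario (C) fixes the allocation. The next statement, proved in Appendix~\ref{pf:binary}, shows that one cannot always fix both.

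\begin{proposition}\label{prop:binary}
Let $K\ge2$ and $\delta=0$, and suppose that outcomes are binary and propensity scores are uniform. Put $\theta=\log_2(1+1/K)$, so that $K\theta>1$. Under the global null, $\prod_aW_i(a)^\theta$ is a supermartingale. Hence the test $[1/r,\infty)^K$ rejects with probability at most $r^{K\theta}$.
\end{proposition}

\section{Conclusion}

For procedures based on final wealths, the full Always-On guarantee costs almost as much as validity under arbitrary dependence. The shared control itself is worth only \v{S}id\'ak's correction for the FWER and at most a factor $e/(e-1)$ for the FDR. Larger gains must come from restricting the experiment, for instance by capping concurrency, or from using more of the data than the final wealths.

Several cases remain open. We assumed $\delta\ge0$. At $\delta=0$ our lower bounds adapt the portfolios, and we do not know the worst case for the restarted Universal Portfolio alone. We also do not know whether Theorem~\ref{thm:global} holds for $m<K$ when removed treatments cannot return.

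\appendix

\section{Proofs of the Main Results}

The proofs use four lemmas from Appendix~\ref{sec:aux}. Only the last of them depends on Theorem~\ref{thm:envelope}. For $\eta>0$, fix a smooth probability density $\chi_\eta$ supported in $[-\eta,\eta]^K$. For a continuous function $B$, define
\[
B_\eta(w):=\int B(we^z)\,\chi_\eta(z)\,dz .
\]
This is a convolution in logarithmic coordinates, so $B_\eta$ is smooth, and $B_\eta\to B$ pointwise as $\eta\to0$.

\subsection{Proof of Theorem~\ref{thm:envelope}}\label{pf:envelope}

\begin{proof}[Proof of part (i)]
By Lemma~\ref{lem:basic}, $B_\eta$ is $m$-up-concave and nondecreasing. The increment $W_i-W_{i-1}$ is an $m$-direction up to sign. Concavity along this line gives
\[
B_\eta(W_i)\le B_\eta(W_{i-1})+\nabla B_\eta(W_{i-1})\cdot(W_i-W_{i-1}).
\]
The gradient is nonnegative and vanishes on non-null coordinates. By \eqref{eq:mean}, the last term has nonpositive conditional mean. Lemma~\ref{lem:basic}(c) now gives $\E[B(W_i)\mid\cF_{i-1}]\le e^{2K\eta}B(W_{i-1})$. Let $\eta\to0$.
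\end{proof}

\begin{proof}[Proof of part (ii)]
Part (i), applied to $\ell^{(m)}$, gives the upper bound. For the lower bound, fix a scenario.

\emph{Step 1: a single unit can move the wealths in a prescribed direction.}
Take an active set $S$ of size $m$ and a vector $d$ with $d_a\in(0,1]$ on $S$ and $d_a=0$ elsewhere. For $n\ge2$, make the following choices for $a\in S$:
\[
\begin{array}{c|ccc}
 & q_a & \lambda(a) & c_n\\ \hline
\text{(A)} & d_a/n & 1/2 & \pi(0)\,\delta^2/(4n^2)\\
\text{(B)} & 1/n & d_a/n & \pi(0)\,\E[Y(0)^2]/n^2\\
\text{(C)} & 1/2 & d_a/n & \pi(0)/n^3
\end{array}
\]
In (C), use the outcome distribution with the same index $n$. The expression in braces in \eqref{eq:cov} is $\delta^2d_ad_{a'}/n^2+O(n^{-3})$ in (A), $\E[Y(0)^2]+O(1/n)$ in (B), and $1/n+O(n^{-2})$ in (C). In each case, the return vector $X_n$ satisfies
\begin{equation}\label{eq:step}
\E X_n=0,\qquad \|X_n\|_\infty=O(1/n)\ \text{surely},\qquad \E X_nX_n^\top=c_n\bigl(dd^\top+o(1)\bigr),\qquad c_n>0.
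\end{equation}

\emph{Step 2: a dynamic programming inequality.}
Suppose for now that $\ell$ is Lipschitz as a function of $\log w$. Let $V_n(w):=\sup\E\,\ell(wW)$, where the supremum is over global-null experiments of concurrency $m$ in the scenario. The index $n$ matters only in (C), where it fixes the outcome distribution. If $m=K$, include only experiments in which all treatments enter together and leave together. The empty experiment shows that $\ell\le V_n\le1$. Each function $w\mapsto\E\,\ell(wW)$ inherits the Lipschitz bound of $\ell$, and hence so does $V_n$.

We claim that
\begin{equation}\label{eq:dp}
V_n(w)\ge\E\,V_n\bigl(w(\one+X_n)\bigr).
\end{equation}
The possible values of $w(\one+X_n)$ lie in a compact subset of $(0,\infty)^K$. Partition it into finitely many cells of small diameter, and choose a nearly optimal experiment for one point of each cell. Run the unit of Step 1, followed by the experiment for the cell that was reached. This is again an experiment of the allowed kind. By the common Lipschitz bound, its value is at least the right side of \eqref{eq:dp} minus an arbitrarily small error. This proves the claim.

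\emph{Step 3: passing to the limit.}
By the Arzel\`a--Ascoli theorem, a subsequence of $(V_n)$ converges locally uniformly to a continuous function $V\ge\ell$. Replace $w$ by $we^z$ in \eqref{eq:dp} and integrate against $\chi_\eta$. This shows that $(V_n)_\eta$ also satisfies \eqref{eq:dp}.

Fix $w$ and $\eta$. Since $0\le V_n\le1$, the third derivatives of $(V_n)_\eta$ are bounded near $w$, uniformly in $n$. Along the subsequence, the Hessians converge to that of $V_\eta$. Put $v=wd$. Taylor's formula and \eqref{eq:step} give
\[
0\ge\E\,(V_n)_\eta\bigl(w(\one+X_n)\bigr)-(V_n)_\eta(w)
=\frac{c_n}{2}\bigl(v^\top\nabla^2V_\eta(w)\,v+o(1)\bigr).
\]
Thus $v^\top\nabla^2V_\eta(w)v\le0$. Positive multiples of the vectors $wd$ are dense among the $m$-directions, so $V_\eta$ is $m$-up-concave. Letting $\eta\to0$ shows that $V$ is as well. Therefore $\sup_nV_n(\one)\ge V(\one)\ge\ell^{(m)}(\one)$.

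\emph{Step 4: general losses.}
A lower semicontinuous $\ell$ is the increasing limit of losses $\ell_j$ that are Lipschitz in $\log w$. Their envelopes increase to an $m$-up-concave majorant of $\ell$. Hence $\sup\E\,\ell(W)\ge\lim_j\ell_j^{(m)}(\one)\ge\ell^{(m)}(\one)$.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:sidak} and Theorem~\ref{thm:universal}}\label{pf:universal}

\begin{proof}[Proof of Corollary~\ref{cor:sidak}]
Let $B(w)=1-\prod_{a\in N}(1-\alpha_aw_a)_+$. Along a nonnegative direction, each factor is nonnegative, nonincreasing and convex. A product of such functions is convex, so $B$ is $K$-up-concave. Freeze each null wealth when it first reaches $1/\alpha_a$. The frozen wealths come from the same data with some portfolios set to zero, so Theorem~\ref{thm:envelope}(i) applies to them. Their final value of $B$ is $1$ on the event in question. Its probability is therefore at most $B(\one)$.
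\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
By rounding down and truncating, it suffices to treat finitely supported $\nu$. Let $E\sim\nu$. In scenarios (A) and (B) the outcome distribution is fixed, so initial randomization makes the set of attainable laws convex. By the Hahn--Banach theorem, the target law lies in its weak closure provided that
\begin{equation}\label{eq:sep}
\sup\E f(W)\ge e^{-1}f(0)+(1-e^{-1})\,\E f(E)
\end{equation}
for every continuous $f:[0,\infty)^K\to[0,1]$. By Theorem~\ref{thm:envelope}, the left side equals $B(\one)$ for $B=f^{(K)}$. Since $\E E\le\one$, monotonicity and Lemma~\ref{lem:lottery}(a) give
\[
B((1+\epsilon)\one)\ge e^{-1}f(\epsilon\one)+(1-e^{-1})\,\E f(\epsilon\one+E).
\]
Letting $\epsilon\to0$ proves \eqref{eq:sep}.

For optimality, let $K\ge2$, and let $E$ equal $K$ at one uniformly chosen coordinate and $0$ elsewhere. By Corollary~\ref{cor:sidak}, the open set $\{\max_aw_a>K-\epsilon\}$ has probability at most $1-(1-1/(K-\epsilon))^K$ under every attainable law, and hence under every weak limit. It has probability one under $\nu$. The weight on $\nu$ is thus at most $s_K(1)$, which tends to $1-1/e$.
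\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}\label{pf:gap}

\begin{proof}[Proof of the inequalities]
Fix a nonempty null set $N$ and a vector $E$ whose coordinates in $N$ are e-values. Put $k=m\wedge|N|$, so that $k/|N|\ge m/K$. For a uniformly random $k$-subset $N'$ of $N$ and any fixed $R$,
\[
\E\,\FDP_{N'}(R)=\frac{k}{|N|}\FDP_N(R),\qquad
\PP(R\cap N'\ne\varnothing)\ge\frac{k}{|N|}1_{\{R\cap N\ne\varnothing\}}.
\]
For either criterion, we can therefore fix $N'$ so that the error $r$ of $\Phi(E)$ relative to $N'$ is at least $m/K$ times its error relative to $N$. We may assume that $r>0$.

Let $\ell$ be the function on $(0,\infty)^{N'}$ that Lemma~\ref{lem:steer} associates with this criterion, and let $B=\ell^{(k)}$. By that lemma and $s_k\ge s_m$, it suffices to prove $B(\one)\ge s_k(r)$ for the FWER and $B(\one)\ge s_k(1)r$ for the FDR. Fix $0<r'<r$. Lemma~\ref{lem:discrete} gives points $e_1,\dots,e_J\in(0,\infty)^{N'}$ and weights $p_j\ge0$ with
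\[
\sum_jp_j\le1,\qquad\sum_jp_je_j\le\one,\qquad\sum_jp_j\ell(e_j)\ge r'.
\]
Label the points in decreasing order of $\ell$.

Consider any weights $p'\ge0$ with at most $k$ nonzero entries, $\sum_jp'_j\le1$ and $\sum_jp'_je_j\le w$. Lemma~\ref{lem:lottery}(b), the inequality of arithmetic and geometric means, and concavity of $s_k$ give
\begin{equation}\label{eq:katoms}
B(w)\ge\int_0^1\Bigl[1-\prod_{j:\ell(e_j)>x}(1-p'_j)\Bigr]dx
\ge\int_0^1s_k\Bigl(\sum_{j:\ell(e_j)>x}p'_j\Bigr)dx
\ge s_k(1)\sum_jp'_j\ell(e_j).
\end{equation}
It remains to reduce the number of points to $k$.

For the FWER, $\ell$ takes values in $\{0,1\}$, and we discard the points with $\ell=0$. Maximize $\sum_jp'_j$ over the polytope $\{p'\ge0:\sum_jp'_je_j\le\one\}$. An optimal vertex has at most $k$ nonzero entries and total at least $r'$. Scale it down to total $r'$. The first two inequalities of \eqref{eq:katoms} give $B(\one)\ge s_k(r')$.

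For the FDR, consider the polyhedron
\[
Q=\Bigl\{(p',t)\in\mathbb R^{J+1}:p'\ge0,\ \sum_jp'_j\le1,\ \sum_jp'_je_j\le t\one\Bigr\}.
\]
A vertex has at least $J+1$ tight constraints, and only $k+1$ constraints are not of the form $p'_j\ge0$. So a vertex has at most $k$ nonzero weights. Let $b(t)=B(t\one)$ for $t>0$, and let $b(0)=0$. By \eqref{eq:katoms}, the inequality $b(t)\ge s_k(1)\sum_jp'_j\ell(e_j)$ holds at every vertex. Every point of $Q$ is obtained from a convex combination of vertices by increasing $t$. Since $b$ is concave and nondecreasing, the inequality holds throughout $Q$. At $(p,1)$ it gives $B(\one)\ge s_k(1)r'$.

In both cases, let $r'\uparrow r$.
\end{proof}

\begin{proof}[Proof of sharpness]
For $r\in(0,1]$, let $\Phi$ reject $a$ when $w_a\ge K/r$. Markov's inequality and disjoint rejection events show that $\FWER_\arb=\FDR_\arb=r$. Corollary~\ref{cor:sidak} gives $\FDR_K\le\FWER_K\le s_K(r)$. This proves both claims of attainment.

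For small levels, let $K=j+k$ and $h=(j+1)/s_k(1)$. If any of the first $j$ wealths is below $h$, reject nothing. Otherwise reject the first $j$ treatments, together with the first of the remaining ones whose wealth is at least $k$, if there is one.

Make the first $j$ treatments non-null with value $h$, and place value $k$ on one uniformly chosen remaining treatment. This shows that $\FDR_\arb\ge1/(j+1)$. In an experiment where one of the first $j$ treatments is null, the FDR is at most $1/h$. In any other experiment, Corollary~\ref{cor:sidak} bounds it by $s_k(1)/(j+1)=1/h$. So $\FDR_K\le s_k(1)/(j+1)$, and we may take $j$ and $k$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scalefree}}\label{pf:scalefree}

\begin{proof}
First let $1\le|N|\le m$. Let $\ell$ be the function that Lemma~\ref{lem:steer} associates with $\Phi$ and $\FDP_N$, and let $B=\ell^{(|N|)}$. The corresponding functions for $\Phi_\alpha$ are $\ell(\alpha\,\cdot)$ and $B(\alpha\,\cdot)$. The lemma therefore gives $B(\alpha\one)\le\alpha$ for small $\alpha$.

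Take finitely many $e_j\in(0,\infty)^N$ and any weights $p_j\ge0$ with $\sum_jp_je_j\le\one$. The sum of the weights is now unrestricted. For small $\alpha$, Lemma~\ref{lem:lottery}(b) gives
\[
\alpha\ge B(\alpha\one)\ge\sum_j\alpha p_j\,\ell(e_j)\prod_{i<j}(1-\alpha p_i).
\]
Dividing by $\alpha$ and letting $\alpha\to0$ shows that $\sum_jp_j\ell(e_j)\le1$. By linear programming duality, some $\gamma\ge0$ with $\sum_a\gamma_a\le1$ satisfies $\gamma\cdot e_j\ge\ell(e_j)$ for all $j$. By compactness, a single such $\gamma$ works for all points of $(0,\infty)^N$.

Hence $\FDP_N(R)\le\sum_{a\in N}\gamma_aw_a$ on the interior of $\{\Phi=R\}$, and by continuity on the whole region. Replacing $w$ by $\alpha w$ gives \eqref{eq:closure}. If $|N|>m$, then $\FDP_N$ is $|N|/m$ times the average of $\FDP_{N'}$ over the $m$-subsets $N'$ of $N$. Combining their weights in the same way gives \eqref{eq:closure} for $N$. Taking expectations bounds $\FDR_\arb$.

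For sharpness, let $\Phi_\alpha$ reject everything if all wealths are at least $h=m/(K\alpha)$, and nothing otherwise. Take $\alpha$ small enough that $h\ge e$. Identical e-values show that $\FDR_\arb\ge1/h=(K/m)\alpha$. Now consider an experiment with $k\ge1$ nulls. The function $\prod_{a\in N}w_a^{1/(m\wedge k)}$ is concave in any $m$ of the coordinates, since their exponents sum to at most one. By Theorem~\ref{thm:envelope}(i) and Markov's inequality, the FDR is at most $(k/K)h^{-(1\vee(k/m))}$. Since $xh^{-x}$ decreases for $x\ge1$, this is at most $m/(Kh)=\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}\label{pf:global}

\begin{proof}
For $G=[1/r,\infty)^K$, Markov's inequality and identical e-values give $\size_\arb(G)=r$. The bound on $\size_m(G)$ follows from Theorem~\ref{thm:envelope}(i) with $B(w)=\prod_aw_a^{1/m}$.

Now let $G$ be any global test with $\size_\arb(G)=r\in(0,1/e]$. Put $\kappa=K/m$, and let $B$ be the $m$-up-concave envelope of the indicator of the interior of $G$. Theorem~\ref{thm:envelope} gives $\size_m(G)\ge B(\one)$. Fix $0<p<r$. Apply Lemma~\ref{lem:discrete} and normalize the weights. This gives points $e_j$ with $B(e_j)\ge1$ and a probability vector $\rho$ with $\sum_j\rho_je_j\le\one/p$.

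The idea is to spend a fraction $\epsilon$ of the wealth on selecting a point $e_j$ and partly building its $m$ largest coordinates. All coordinates are then raised to their targets, $m$ at a time. For $\epsilon\in(0,1)$, set
\[
\bar y=\frac1{(1-\epsilon)p}\ge e,\qquad h=\frac{\bar y^{\kappa}}{1+\kappa}\ge1,\qquad t=\epsilon ph,\qquad u=(1-\epsilon)\one .
\]
Let $v_j$ equal $e_j/h$ on a set of $m$ largest coordinates of $e_j$, and zero elsewhere. Then $u+t\sum_j\rho_jv_j\le\one$, so Lemma~\ref{lem:lottery}(a) gives
\begin{equation}\label{eq:select}
B(\one)\ge(1-e^{-t})\sum_j\rho_jB(u+v_j).
\end{equation}

Define $\varphi(y)=y/e$ for $0\le y\le e$ and $\varphi(y)=\log y$ for $y\ge e$. This is an increasing concave majorant of $\log_+$ with $\varphi(0)=0$. Put
\[
y_j=\frac{\|e_j\|_1}{K(1-\epsilon)},\qquad x_j(a)=\log_+\frac{e_j(a)}{1-\epsilon+v_j(a)}.
\]
Then $\sum_j\rho_jy_j\le\bar y$ and $(u+v_j)e^{x_j}\ge e_j$. Jensen's inequality gives $\sum_ax_j(a)\le K\varphi(y_j)$. On the $m$ selected coordinates, $x_j(a)\le\log h$. On the others, $e_j(a)\le\|e_j\|_1/m$, so $x_j(a)\le\varphi(\kappa y_j)\le\kappa\varphi(y_j)$. Lemma~\ref{lem:basic} now yields
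\[
B(u+v_j)\ge\min\bigl\{1/h,\ e^{-\kappa\varphi(y_j)}\bigr\}\ge\bar y^{-\kappa}\bigl(1+\kappa-\kappa y_j/\bar y\bigr).
\]
The second inequality holds because its right side is at most $1/h$ and is the tangent at $\bar y$ to the convex function $e^{-\kappa\varphi}$. Averaging over $j$ and using \eqref{eq:select}, we obtain
\begin{equation}\label{eq:power}
B(\one)\ge(1-e^{-t})(1-\epsilon)^\kappa p^\kappa,\qquad
t=\frac{\epsilon\,(1-\epsilon)^{-\kappa}\,p^{1-\kappa}}{1+\kappa}.
\end{equation}

Choose $\epsilon=1/(1+\kappa)$. Then $(1-\epsilon)^{-\kappa}\in[2,e]$ and $t\ge2e^{\kappa-1}/(1+\kappa)^2\ge1/2$. Since $(1-e^{-1/2})/e>1/7$, letting $p\uparrow r$ proves the first claim.

If $\kappa>1$ and $\epsilon$ is fixed, then $t\to\infty$ as $r\to0$. As $\epsilon$ can be arbitrarily small, \eqref{eq:power} gives the constant $1-o(1)$. If $\kappa=1$, the FWER argument of Appendix~\ref{pf:gap}, applied to the indicator of the interior of $G$, gives $B(\one)\ge s_K(r)=(1-o(1))r$.
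\end{proof}

\subsection{Proof of Proposition~\ref{prop:binary}}\label{pf:binary}

\begin{proof}
Let $\mu_a=\E Y(a)\le\mu_0$, let $\pi$ be the common propensity score of the next unit, and let $\lambda_a$ be the portfolios, with $\lambda_a=0$ for inactive treatments. By \eqref{eq:return}, the conditional expected return of $\prod_aW_i(a)^\theta$ is
\[
\pi\mu_0\Bigl(\prod_a(1-\lambda_a)^\theta-1\Bigr)+\pi\sum_a\mu_a\bigl((1+\lambda_a)^\theta-1\bigr).
\]
By the inequality of arithmetic and geometric means, this is at most $\pi\mu_0\sum_af(\lambda_a)$, where
\[
f(\lambda)=\frac{(1-\lambda)^{K\theta}-1}{K}+(1+\lambda)^\theta-1 .
\]
We have $f(0)=f(1)=0$. The sign of $f'(\lambda)$ is that of $(\theta-1)\log(1+\lambda)-(K\theta-1)\log(1-\lambda)$, a convex function that vanishes at $0$. So $f'$ can change sign only from negative to positive, and $f\le0$ on $[0,1]$. Markov's inequality gives the last claim.
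\end{proof}

\section{Auxiliary Results}\label{sec:aux}

\subsection{Properties of up-concave functions}

\begin{lemma}\label{lem:basic}
Let $B$ be $m$-up-concave.
\begin{enumerate}[(a)]
\item $B$ is nondecreasing in each coordinate.
\item For $x\ge0$, we have $B(we^x)\le e^{\tau}B(w)$, where $\tau=\max\{\|x\|_\infty,\|x\|_1/m\}$. In particular, $B$ is continuous.
\item $B_\eta$ is $m$-up-concave, and $e^{-K\eta}B\le B_\eta\le e^{K\eta}B$.
\end{enumerate}
\end{lemma}

\begin{proof}
A nonnegative concave function $f$ on $(0,\infty)$ is nondecreasing, and $f(s)/s$ is nonincreasing. The first fact gives (a). The second gives $B(we^{t\one_S})\le e^tB(w)$ for $t\ge0$ and $|S|\le m$, where $\one_S$ is the indicator vector of $S$.

For $x\ne0$, the vector $x/\tau$ lies in the polytope $\{y\in[0,1]^K:\|y\|_1\le m\}$, whose vertices are these indicator vectors. So $x=\sum_St_S\one_S$ with $t_S\ge0$ and $\sum_St_S=\tau$. Applying the previous inequality once for each $S$ proves the bound in (b).

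Together, (a) and this bound give $e^{-K\eta}B(w)\le B(we^z)\le e^{K\eta}B(w)$ whenever $\|z\|_\infty\le\eta$. This proves continuity and the bounds in (c). Finally, $w\mapsto we^z$ is linear and preserves $m$-directions, so $B_\eta$ is an average of $m$-up-concave functions.
\end{proof}

\begin{lemma}\label{lem:lottery}
Let $B$ be $m$-up-concave.
\begin{enumerate}[(a)]
\item For $m$-directions $v_1,\dots,v_J$, a probability vector $\rho$, a point $u\in(0,\infty)^K$ and $t\ge0$,
\[
B\Bigl(u+t\sum_j\rho_jv_j\Bigr)\ge e^{-t}B(u)+(1-e^{-t})\sum_j\rho_jB(u+v_j).
\]
\item Suppose that $m=K$. For $w,e_1,\dots,e_J\in(0,\infty)^K$ and $p_j\in[0,1]$ with $\sum_jp_je_j\le w$,
\[
B(w)\ge\sum_jp_jB(e_j)\prod_{i<j}(1-p_i).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), Lemma~\ref{lem:basic}(c) lets us assume that $B$ is smooth. Put $w_t=u+t\sum_j\rho_jv_j$ and $g(t)=B(w_t)$. Concavity along each $v_j$ and monotonicity give
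\[
g'(t)=\sum_j\rho_j\nabla B(w_t)\cdot v_j\ge\sum_j\rho_jB(w_t+v_j)-g(t)\ge\sum_j\rho_jB(u+v_j)-g(t).
\]
Integrating this differential inequality proves (a).

For (b), put $w_j=\epsilon\one+\sum_{i\ge j}p_ie_i$. Then $w_j=p_j(w_{j+1}+e_j)+(1-p_j)w_{j+1}$. Concavity along $e_j$ and monotonicity give $B(w_j)\ge p_jB(e_j)+(1-p_j)B(w_{j+1})$. Iterate this, use $w_1\le w+\epsilon\one$, and let $\epsilon\to0$.
\end{proof}

\subsection{From losses to procedures}

\begin{lemma}\label{lem:discrete}
Let $\Phi$ be a procedure, let $L:2^{[K]}\to[0,1]$, and let $E$ be a nonnegative random vector whose coordinates in $N$ are e-values. For every $r'<\E L(\Phi(E))$ there are finitely many points $e_j\in(0,\infty)^K$, each interior to a region of $\Phi$, and weights $p_j\ge0$ such that
\[
\sum_jp_j\le1,\qquad\sum_jp_je_j(a)\le1\quad(a\in N),\qquad\sum_jp_jL(\Phi(e_j))\ge r'.
\]
Likewise, for a global test $G$ and $r'<\PP(E\in G)$, the first two conditions can be met with points interior to $G$ and $\sum_jp_j\ge r'$.
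\end{lemma}

\begin{proof}
Enumerate a dense subset of the interior of each nonempty region. Replace $E$ by the first listed point of its own region that lies within distance $\epsilon$ of it. This preserves $\Phi(E)$ and raises each mean by at most $\epsilon$. Keep finitely many atoms of total mass at least $1-\epsilon$, divide their masses by $1+\epsilon$, and take $\epsilon$ small. For a global test, do the same on the event $\{E\in G\}$ only.
\end{proof}

\begin{lemma}\label{lem:steer}
Let $\Phi$ be a procedure, let $L:2^{[K]}\to[0,1]$, and let $1\le|N|\le m$. For $u\in(0,\infty)^N$, define
\[
\ell(u)=\max\bigl\{L(R):\text{some interior point of $\{\Phi=R\}$ agrees with $u$ on $N$}\bigr\},
\]
with $\max\varnothing=0$. Then $\sup\E L(\Phi(W))\ge\ell^{(|N|)}(\one)$, where the supremum is over experiments of concurrency $m$ with null set $N$. This holds within each available scenario, with each treatment entering and leaving once.
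\end{lemma}

\begin{proof}
Projections of open sets are open, so $\ell$ is lower semicontinuous. By Theorem~\ref{thm:envelope}, we can run the treatments in $N$ together and then remove them, so that their wealth vector $U$ satisfies $\E\,\ell(U)\ge\ell^{(|N|)}(\one)-\epsilon$.

Enumerate the open boxes with positive rational endpoints. If $\ell(U)>0$, choose the first box whose projection on $N$ contains $U$ and which lies in a region $\{\Phi=R\}$ with $L(R)=\ell(U)$. It remains to run the non-null treatments one at a time and to stop each wealth in its prescribed interval $(x,x')$, with probability arbitrarily close to one. Recall that these treatments have outcome $1$.

First bring the wealth below $x$. In (A) and (B), take $\lambda=1/2$ and $q\ge1/2$. If the next $k$ units all go to the control, the wealth is at most $\prod_{i\le k}\bigl(1-(Y_i(0)+\delta/2)/4\bigr)$. This product tends to zero almost surely, so we choose $k$ large and then $q$ close to one. In (C), choose $\lambda$ close enough to one that the expected log-return $\frac12\{n^{-1}\log(1-\lambda)+\log(1+\lambda)\}$ is negative, and wait.

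Next raise the wealth in small i.i.d.\ steps. In (A), take $q$ small, so that $\E X$ is positive and of order $q$, while $|X|=O(q)$. In (B) and (C), take $q=1/2$ and $\lambda$ small, so that $\E X$ is positive and of order $\lambda$, while $|X|=O(\lambda)$. In each case $\E\log(1+X)\ge\E X-\E X^2>0$, and the wealth tends to infinity almost surely. If the steps are small enough, it cannot jump over $(x,x')$. Remove the treatment when its wealth enters that interval.

Finally, restrict to finitely many boxes and truncate at a large deterministic horizon. This loses arbitrarily little probability, and it ensures that the propensity scores have a positive deterministic lower bound.
\end{proof}

\end{document}
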